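\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\J}{{\cal J}}
\newcommand{\cL}{{\cal L}}
\newcommand{\B}{\mathbf B}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\Box$\medskip}

\title{Characterizations of Strong Stability and Strong Regularity\\ for Constrained Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dai and Zhang proved that the Karush-Kuhn-Tucker (KKT) system of a constrained minimax problem is strongly regular under a condition called {\sc Property A}, which includes linear independence at both levels and strict complementarity at the inner level. They asked whether the inner assumptions can be weakened. We give conditions that are necessary and sufficient. First, assuming only the Mangasarian-Fromovitz constraint qualification at both levels, we characterize the local minimax points that persist and stay locally unique under all small ${\cal C}^2$ perturbations. This extends Kojima's theorem to minimax problems with coupled constraints. The criterion contains an alternative that is absent in nonlinear programming: the active inner gradients must be linearly independent unless the outer variable is determined to first order. Secondly, with no constraint qualification, we characterize strong regularity at an arbitrary KKT point by a rank condition and the inertia of two symmetric matrices. Finally, we show that {\sc Property A}, with inner strict complementarity replaced by the inner strong second-order condition, is equivalent to strong regularity together with persistence of the local minimax property.

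\vskip 6pt\noindent\textbf{Key words}: constrained minimax optimization, local minimax point, strong stability, strong regularity, Kojima mapping, Mangasarian-Fromovitz constraint qualification.
\vskip 6pt\noindent\textbf{AMS subject classification}: 90C31, 90C47
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\Phi}\ \max_{y\in Y(x)} f(x,y),
\end{equation}
where
$$
\Phi=\{x\in\R^n: H(x)=0,\ G(x)\le0\},\qquad Y(x)=\{y\in\R^m: h(x,y)=0,\ g(x,y)\le0\}.
$$
The data $p=(f,h,g,H,G)$ are twice continuously differentiable, and $h,g,H,G$ have $m_1,m_2,n_1,n_2\ge0$ components. The inner problem of maximizing $f(x,\cdot)$ over $Y(x)$ is denoted by $({\rm P}_x)$. We write $z=(x,y)$ and call $z$ feasible if $x\in\Phi$ and $y\in Y(x)$. Our solution concept is that of Jin, Netrapalli and Jordan \cite{JNJ}, in the constrained form of Dai and Zhang \cite{DZ20}.

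\begin{definition}\label{def:mm}
A feasible point $z^*=(x^*,y^*)$ is a local minimax point if there is a function $\tau\ge0$ with $\tau(\delta)\to0$ as $\delta\downarrow0$ such that
$$
f(x^*,y)\le f(z^*)\le\max\{f(x,y'):y'\in Y(x)\cap\B_{\tau(\delta)}(y^*)\}
$$
for all small $\delta>0$, all $x\in\Phi\cap\B_\delta(x^*)$ and all $y\in Y(x^*)\cap\B_\delta(y^*)$. Here $\max\emptyset=-\infty$.
\end{definition}

A perturbation of $p$ is any ${\cal C}^2$ tuple $\tilde p=(\tilde f,\tilde h,\tilde g,\tilde H,\tilde G)$ of the same type, so $\tilde H$ and $\tilde G$ depend on $x$ only. Its size $\|\tilde p-p\|$ is the ${\cal C}^2$ norm on a fixed product of closed balls around $x^*$ and $y^*$. The next definition adapts Kojima's notion \cite{Kojima}.

\begin{definition}\label{def:ss}
The point $z^*$ is a strongly stable local minimax point if there is $\bar\varepsilon>0$ with the following property. For every $\varepsilon\in(0,\bar\varepsilon]$ there is $\delta>0$ such that each $\tilde p$ with $\|\tilde p-p\|\le\delta$ has exactly one local minimax point in $\B_{\bar\varepsilon}(z^*)$, and this point lies in $\B_\varepsilon(z^*)$. Strongly stable stationary points are defined in the same way.
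\end{definition}

For a local minimizer of a nonlinear program, two characterizations are classical. Under the Mangasarian-Fromovitz constraint qualification (MFCQ), it is a strongly stable stationary point if and only if the strong second-order sufficient condition (SSOSC) holds for every multiplier \cite{Kojima,KK}. Its KKT system is strongly regular if and only if the linear independence constraint qualification (LICQ) and the SSOSC hold \cite{Robinson,JKT,DR}. R\"uckmann \cite{Ruckmann} extended Kojima's theory to stationary points of semi-infinite programs.

For Problem (\ref{P}), the closest work is that of Dai and Zhang \cite{DZ23}. Their main result, Theorem 4.1 in the arXiv version, says that {\sc Property A} implies nonsingularity of the Clarke Jacobian of the Kojima mapping, which in turn implies strong regularity. {\sc Property A} imposes Jacobian uniqueness on the inner problem, that is, LICQ, strict complementarity and second-order sufficiency. They ask whether this can be weakened. The later papers \cite{GYZ,MYYZ,MY} obtain optimality conditions under weaker assumptions, and \cite{CSZ} studies quadratic problems that are nondegenerate at both levels. Strong regularity has been characterized for Nash problems in \cite{DDZ}, which covers the KKT system of (\ref{P}) when $Y$ is constant, and for generalized Nash problems in \cite{TZ}. The general critical face condition of \cite{DR} also applies to this KKT system. The criteria in \cite{DR,DDZ} range over exponentially many index sets, and they do not tell whether the perturbed KKT points are local minimax points.

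We prove minimax counterparts of both classical characterizations. Section 2 derives the optimality conditions that we need. Section 3 contains the main result, Theorem \ref{th:main}, which characterizes strongly stable local minimax points under the MFCQ at both levels. Section 4 characterizes strong regularity without any constraint qualification (Theorem \ref{th:sr}) and identifies the exact replacement for {\sc Property A} (Theorem \ref{th:A}). Section 5 closes with some remarks.

\medskip
{\bf Notation.} $\B_\delta(a)$ is the closed ball with center $a$ and radius $\delta$, and $\J$ denotes a Jacobian. Derivatives without an argument are taken at $z^*$. Directions are written $d=(d_x,d_y)$. For a symmetric matrix $Q$ we put $Q[d]=d^TQd$. For a subspace $T$, $i_+(Q|T)$ and $i_-(Q|T)$ are the largest dimensions of subspaces of $T$ on which $Q$ is positive definite and negative definite, respectively.

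\section{Optimality Conditions without Jacobian Uniqueness}
A feasible point $z^*$ is a local minimax point if and only if the following two conditions hold.
\begin{itemize}
\item[(M1)] $y^*$ is a local maximizer of $({\rm P}_{x^*})$.
\item[(M2)] For every sequence $x_k\to x^*$ in $\Phi$ there are $y_k\to y^*$ such that $y_k\in Y(x_k)$ and $f(x_k,y_k)\ge f(z^*)$ for all large $k$.
\end{itemize}
To recover Definition \ref{def:mm}, let $\tau(\delta)$ be the supremum over $x\in\Phi\cap\B_\delta(x^*)$ of the distance from $y^*$ to $\{y\in Y(x):f(x,y)\ge f(z^*)\}$. In particular, the property depends only on the data in an arbitrarily small neighborhood of $z^*$.

For $\pi=(\mu,\lambda)$ and $\omega=(u,v,\pi)$, put
$$
\cL(z,\pi)=f(z)+\mu^Th(z)-\lambda^Tg(z),\qquad L(z,\omega)=\cL(z,\pi)+u^TH(x)+v^TG(x).
$$
The KKT system of (\ref{P}) is
\begin{equation}\label{KKT}
\nabla_zL(z,\omega)=0,\quad H(x)=0,\quad 0\le v\perp G(x)\le0,\quad h(z)=0,\quad 0\le\lambda\perp g(z)\le0 .
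\end{equation}
A solution $(z,\omega)$ is a KKT pair, and $z$ is then called stationary. At a feasible point $z^*$, let $\Omega$ be the set of multipliers $\omega$ in (\ref{KKT}), and let $\Lambda$ be the set of multipliers $\pi$ of $({\rm P}_{x^*})$ at $y^*$. Put $Q_\omega=\nabla^2_{zz}L(z^*,\omega)$ and
$$
\begin{array}{lll}
\alpha=\{j:g_j(z^*)=0\},&\alpha_+(\lambda)=\{j:\lambda_j>0\},&T_y(\lambda)=\ker\J_yh\cap\ker\J_yg_{\alpha_+(\lambda)},\\[3pt]
\beta=\{i:G_i(x^*)=0\},&\beta_+(v)=\{i:v_i>0\},&T_x(v)=\ker\J H\cap\ker\J G_{\beta_+(v)}.
\end{array}
$$
For $I\subset\beta$ and $J\subset\alpha$, let
$$
T(I,J)=\{d:\J Hd_x=0,\ \J G_Id_x=0,\ \J h\,d=0,\ \J g_J\,d=0\}.
$$

The \emph{outer} MFCQ and LICQ refer to $\Phi$ at $x^*$. The \emph{inner} ones refer to $Y(x^*)$ at $y^*$. The \emph{inner SSOSC} holds for $\pi\in\Lambda$ if $\nabla^2_{yy}\cL(z^*,\pi)$ is negative definite on $T_y(\lambda)$. Let $c=(h,-g_\alpha)$. Under the inner LICQ and SSOSC, define
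\begin{equation}\label{Psi}
\Psi_\omega(d_x)=\max_{d_y}\{Q_\omega[d]:\J c\,d=0\}.
\end{equation}
The maximizer is unique and linear in $d_x$. Solving for it gives
$$
\Psi_\omega(d_x)=(\nabla^2_{xx}L-N^TK^{-1}N)[d_x],\qquad
K=\begin{bmatrix}\nabla^2_{yy}L&\J_yc^T\\ \J_yc&0\end{bmatrix},\quad
N=\begin{bmatrix}\nabla^2_{yx}L\\ \J_xc\end{bmatrix}.
$$
This is the Schur complement used in \cite{DZ23}. It is formed here with all active inner constraints, including those whose multiplier is zero.

We use three standard facts; see \cite{BS}.
\begin{itemize}
\item[(F1)] If both MFCQs hold at $z^*$, then each of them holds at the nearby points satisfying the corresponding constraints of any nearby $\tilde p$. The multipliers of the inner problem and of (\ref{KKT}) are uniformly bounded there. Moreover, ${\rm dist}(x^*,\tilde\Phi)\to0$ as $\tilde p\to p$.
\item[(F2)] (Lyusternik-Graves.) Let $b_k\to b$ in ${\cal C}^1$, let $\J_yb$ have full row rank, and let $\J b\,d=0$. If $z_k\to z^*$, $t_k\downarrow0$ and $x_k'=x_k+t_kd_x+o(t_k)$, then there are $y_k'=y_k+t_kd_y+o(t_k)$ with $b_k(z_k')=b_k(z_k)$ for large $k$.
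\item[(F3)] If the equality gradients of a nonlinear program are independent, then any multiplier can be replaced, without enlarging its set of positive inequality components, by one for which the gradients of the equalities and of the inequalities with positive multiplier are independent. Under the MFCQ the multiplier set is a polytope, and its vertices have this independence property.
\end{itemize}

The first lemma is a version, for Definition \ref{def:mm}, of first-order conditions of a known type; compare \cite{DZ20,GYZ,MY}.

\begin{lemma}\label{lem:first}
A local minimax point at which both MFCQs hold is stationary.
\end{lemma}
\begin{proof}
Otherwise Farkas' lemma gives $d$ with
$$
\nabla f^Td<0,\quad \J Hd_x=0,\quad \J G_\beta d_x\le0,\quad \J h\,d=0,\quad \J g_\alpha d\ge0 .
$$
After subtracting from $d_y$ a small multiple of an inner MFCQ vector, we have $\J g_\alpha d>0$. By the outer MFCQ there are $x_k=x^*+t_kd_x+o(t_k)$ in $\Phi$ with $t_k\downarrow0$. Take $y_k$ from (M2). By (F2) with the direction $-d$, there are $z_k'=(x^*,y_k')=z_k-t_kd+o(t_k)$ with $h(z_k')=0$. For large $k$ we get $g(z_k')<0$ and $f(z_k')>f(z_k)\ge f(z^*)$. This contradicts (M1).
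\end{proof}

\begin{lemma}\label{lem:second}
Let $z^*$ be a local minimax point satisfying the outer LICQ, let $\omega\in\Omega$, and let $0\ne d_x\in\ker\J H\cap\ker\J G_\beta$.
\begin{itemize}
\item[{\rm(i)}] There are $t_k\downarrow0$ and feasible $z_k\to z^*$ with $x_k=x^*+t_kd_x+o(t_k)$ such that, with $\rho_k=\|z_k-z^*\|$, the vectors $(z_k-z^*)/\rho_k$ converge to some $e\in T(\beta,\alpha_+(\lambda))$ and
\begin{equation}\label{blow}
0\le-\lambda^Tg(z_k)\le\tfrac12\rho_k^2\,(Q_\omega[e]+o(1)).
\end{equation}
\item[{\rm(ii)}] If the inner SSOSC holds for $\pi$, there is $d_y$ such that $d\in T(\beta,\alpha_+(\lambda))$ and $Q_\omega[d]\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
By the outer LICQ we can choose $x_k\in\Phi$ of the stated form with $G_\beta(x_k)=0$. Take $y_k$ from (M2), and pass to a subsequence along which the unit vector $e$ exists. Then
$$
L(z_k,\omega)-L(z^*,\omega)=f(z_k)-f(z^*)-\lambda^Tg(z_k)\ge-\lambda^Tg(z_k)\ge0,
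$$
and Taylor's formula gives (\ref{blow}). Hence $g_j(z_k)=O(\rho_k^2)$ for $j\in\alpha_+(\lambda)$. Since $H$, $G_\beta$ and $h$ vanish at $z_k$, it follows that $e\in T(\beta,\alpha_+(\lambda))$.

For (ii), note that $Q_\omega[e]\ge0$ and that $e_x$ is a nonnegative multiple of $d_x$. The inner SSOSC excludes $e_x=0$, so a multiple of $e$ is the required $d$.
\end{proof}

\section{Strong Stability under the Mangasarian-Fromovitz Condition}
\begin{definition}\label{def:S}
Problem (\ref{P}) has {\sc Property S} at $z^*$ if $\Omega\ne\emptyset$, the inner SSOSC holds for every $\pi\in\Lambda$, and at least one of the following conditions is satisfied.
\begin{itemize}
\item[{\rm(I)}] The inner LICQ holds, and $\Psi_\omega(d_x)>0$ for all $\omega\in\Omega$ and $d_x\in T_x(v)\setminus\{0\}$.
\item[{\rm(II)}] $T_x(v)=\{0\}$ for all $\omega\in\Omega$.
\end{itemize}
\end{definition}

We first show that {\sc Property S} is sufficient for strong stability. Define the polyhedral cone
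$$
C(v)=\{\J H^Tu'+\J G^Tv':\ u'\in\R^{n_1},\ v'\ge0,\ \beta_+(v')\subset\beta_+(v)\}.
$$

\begin{lemma}\label{lem:cone}
Let {\rm(II)} hold and let $\omega\in\Omega$. Then $-\nabla_x\cL(z^*,\pi')\in{\rm int}\,C(v)$ for every $\pi'\in\Lambda$. In particular, every $\pi'\in\Lambda$ extends to an element of $\Omega$.
\end{lemma}
\begin{proof}
The set $\Lambda'=\{\pi'\in\Lambda:-\nabla_x\cL(z^*,\pi')\in C(v)\}$ is closed and contains $\pi$. Let $\pi'\in\Lambda'$, with coefficients $(u',v')$. Then $(u',v',\pi')\in\Omega$. By (II), the gradients of $H$ and of the $G_i$ with $v_i'>0$ span $\R^n$. Their coefficients can be varied freely near $(u',v')$, so $-\nabla_x\cL(z^*,\pi')\in{\rm int}\,C(v)$. Thus $\Lambda'$ is also open in the convex set $\Lambda$, and $\Lambda'=\Lambda$.
\end{proof}

\begin{proposition}\label{prop:suff}
Suppose that both MFCQs and {\sc Property S} hold at $z^*$. Then $z^*$ is a strongly stable stationary point, and for all $\tilde p$ near $p$ the stationary point near $z^*$ is a local minimax point.
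\end{proposition}
\begin{proof}
\emph{Step 1: the inner problem.} Kojima's theorem \cite{Kojima,KK} states that, under the MFCQ and the SSOSC for every multiplier, a stationary point of a nonlinear program is strongly stable. It is also a strict local solution. Choose a small $\varepsilon_0>0$ such that $y^*$ is the only maximizer of $f(x^*,\cdot)$ on $Y(x^*)\cap\B_{\varepsilon_0}(y^*)$. For $(\tilde p,x)$ near $(p,x^*)$, the inner problem has exactly one stationary point $y(\tilde p,x)$ in $\B_{\varepsilon_0}(y^*)$. This point is continuous in $(\tilde p,x)$, by (F1) and uniqueness.

As $(\tilde p,x)\to(p,x^*)$, the maximizers of $\tilde f(x,\cdot)$ on $\tilde Y(x)\cap\B_{\varepsilon_0}(y^*)$ can cluster only at points of $Y(x^*)$ with value at least $f(z^*)$, that is, at $y^*$. So they are eventually stationary. Hence, near $(p,x^*)$,
$$
\varphi(\tilde p,x):=\max\{\tilde f(x,y):y\in\tilde Y(x)\cap\B_{\varepsilon_0}(y^*)\}=\tilde f(x,y(\tilde p,x)),
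$$
and $\varphi$ is continuous. By (M1) and (M2), a local minimizer $x$ of $\varphi(\tilde p,\cdot)$ on $\tilde\Phi$ gives a local minimax point $(x,y(\tilde p,x))$.

\emph{Step 2: a comparison.} Let $p_k\to p$, let $z_k\to z^*$ be stationary for $p_k$, and let $x_k'\to x^*$ with $x_k'\in\Phi_k\setminus\{x_k\}$. We claim that
\begin{equation}\label{comp}
\varphi(p_k,x_k')>\varphi(p_k,x_k)=f_k(z_k)\quad\mbox{for all large }k.
\end{equation}
The equality follows from Step 1. Suppose that the inequality fails along a subsequence, and put $t_k=\|x_k'-x_k\|$. By (F1) we may assume that multipliers $\omega_k$ of $z_k$ converge to some $\omega\in\Omega$, and that $(x_k'-x_k)/t_k\to d_x\ne0$. The constraints in $\beta_+(v)$ are active at $x_k$ for large $k$. Therefore
\begin{equation}\label{polar}
\J Hd_x=0,\qquad \J G_{\beta_+(v)}d_x\le0 .
\end{equation}

In case (I), let $d_y$ be the maximizer in (\ref{Psi}). By (F2) there are $z_k'=(x_k',y_k')=z_k+t_kd+o(t_k)$ at which $h_k$ and $(g_k)_\alpha$ take the same values as at $z_k$. For large $k$ we have $y_k'\in Y_k(x_k')$, and $\lambda_k$ vanishes outside $\alpha$. Thus
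\begin{align*}
f_k(z_k')-f_k(z_k)&=L_k(z_k',\omega_k)-L_k(z_k,\omega_k)-v_k^TG_k(x_k')\\
&=\tfrac12t_k^2\,(\Psi_\omega(d_x)+o(1))-v_k^TG_k(x_k').
\end{align*}
The term $-v_k^TG_k(x_k')$ is nonnegative. If $d_x\in T_x(v)$, then $\Psi_\omega(d_x)>0$. If not, some inequality in (\ref{polar}) is strict, and $-v_k^TG_k(x_k')$ is at least a positive constant times $t_k$. In both cases $f_k(z_k')>f_k(z_k)$ for large $k$, a contradiction.

In case (II), (\ref{polar}) says that $d_x$ is a nonzero vector of the polar of $C(v)$. By Lemma \ref{lem:cone}, $\nabla_x\cL(z^*,\pi')^Td_x>0$ for all $\pi'$ in the polytope $\Lambda$. Linear programming duality gives
$$
\max_{d_y}\{\nabla f^Td:\J h\,d=0,\ \J g_\alpha d\le0\}=\min_{\pi'\in\Lambda}\nabla_x\cL(z^*,\pi')^Td_x>0 .
$$
Adding a small multiple of an inner MFCQ vector to a maximizer, we obtain $d$ with $\nabla f^Td>0$, $\J h\,d=0$ and $\J g_\alpha d<0$. By (F2) there are $z_k'=(x_k',y_k')=z_k+t_kd+o(t_k)$ with $h_k(z_k')=0$. For large $k$ they are feasible and satisfy $f_k(z_k')>f_k(z_k)$. This contradiction proves (\ref{comp}).

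\emph{Step 3: uniqueness and existence.} Suppose that problems $p_k\to p$ have distinct stationary points $z_k,z_k'\to z^*$. Step 1 gives $x_k\ne x_k'$ for large $k$. Then (\ref{comp}) holds in both directions, which is impossible. So some fixed ball around $z^*$ contains at most one stationary point of each $\tilde p$ near $p$.

With $p_k=p$ and $z_k=z^*$, (\ref{comp}) shows that $x^*$ is the only minimizer of $\varphi(p,\cdot)$ on $\Phi\cap\B_{\varepsilon_1}(x^*)$ for some small $\varepsilon_1>0$. Since $\varphi$ is continuous and ${\rm dist}(x^*,\tilde\Phi)\to0$, minimizers of $\varphi(\tilde p,\cdot)$ on $\tilde\Phi\cap\B_{\varepsilon_1}(x^*)$ exist and tend to $x^*$ as $\tilde p\to p$. By Step 1 they give local minimax points tending to $z^*$. These are stationary by Lemma \ref{lem:first}.
\end{proof}

Necessity is harder. Definition \ref{def:ss} gives no direct information about stationary points that are not local minimax points, and a limit of local minimax points need not be one. We pass through the following property.

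\begin{definition}
A stationary point $z^*$ of $p$ is robust if there is $\delta>0$ such that $z^*$ is a local minimax point of every $\tilde p$ with $\|\tilde p-p\|<\delta$ for which it is stationary.
\end{definition}

The topological tool is a form of invariance of domain for convex-valued maps. Results of this kind go back to Granas \cite{Granas}; we prove the version that we need.

\begin{lemma}\label{lem:top}
Let ${\cal B}=\B_\rho(0)\subset\R^\ell$ with $\rho>0$. Let $\Sigma:{\cal B}\rightrightarrows\R^\ell$ have compact graph and nonempty, convex, pairwise disjoint values. If $W$ is compact and convex, $\Sigma(0)\subset{\rm int}\,W$ and $W\cap\Sigma(\partial{\cal B})=\emptyset$, then $W\subset\Sigma({\cal B})$.
\end{lemma}
\begin{proof}
By Cellina's approximate selection theorem \cite{AC}, there are continuous maps $\gamma_k:{\cal B}\to\R^\ell$ whose graphs lie within distance $1/k$ of the graph of $\Sigma$. By compactness, for large $k$ we have $\gamma_k(0)\in W$, $\gamma_k(\partial{\cal B})\cap W=\emptyset$, and $\gamma_k(\eta)\ne\gamma_k(\eta')$ whenever $\|\eta-\eta'\|=\rho$. Hence the homotopy
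$$
\gamma_k\Big(\frac{\eta}{1+t}\Big)-\gamma_k\Big(\frac{-t\eta}{1+t}\Big),\qquad t\in[0,1],
$$
has no zero on $\partial{\cal B}$. It joins $\gamma_k-\gamma_k(0)$ to an odd map. By Borsuk's theorem \cite{Deimling}, the degree of $\gamma_k$ at $\gamma_k(0)$ is odd. The degree is constant on $W$, so $W\subset\gamma_k({\cal B})$. Now let $k\to\infty$.
\end{proof}

\begin{proposition}\label{prop:robust}
A strongly stable local minimax point at which both MFCQs hold is robust.
\end{proposition}
\begin{proof}
Choose a closed ball $U$ around $z^*$ and $\delta>0$ such that, whenever $\|\tilde p-p\|\le3\delta$, (F1) applies on $U$ and $\tilde p$ has exactly one local minimax point $z(\tilde p)$ in $U$. This point is stationary by Lemma \ref{lem:first}, and $z(\tilde p)\to z(p)=z^*$ as $\tilde p\to p$. For $\eta=(\eta_x,\eta_y,\eta_h,\eta_g)\in\R^\ell$, where $\ell=n+m+m_1+m_2$, put
$$
\tilde p_\eta=(\tilde f-\eta_x^Tx-\eta_y^Ty,\ \tilde h-\eta_h,\ \tilde g+\eta_g,\ \tilde H,\ \tilde G).
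$$
Fix a ball ${\cal B}$ around $0$ on which $\|\tilde p_\eta-\tilde p\|\le\delta$. From now on $\|\tilde p-p\|\le\delta$.

\emph{Step 1: the map $\eta\mapsto z(\tilde p_\eta)$ is continuous on ${\cal B}$.} Otherwise there are $\eta_k\to\eta$ with $z(\tilde p_{\eta_k})\to\hat z\ne z(\tilde p_\eta)$. Take a smooth function $\chi$ equal to $1$ near $\hat z$ and to $0$ near $z(\tilde p_\eta)$, and consider
$$
\tilde p_\eta+\chi\cdot(\tilde p_{\eta_k}-\tilde p_\eta).
$$
Its outer constraints are $\tilde H$ and $\tilde G$, so it is an admissible perturbation. For large $k$ it lies within $3\delta$ of $p$, agrees with $\tilde p_{\eta_k}$ near $z(\tilde p_{\eta_k})$, and agrees with $\tilde p_\eta$ near $z(\tilde p_\eta)$. It therefore has two local minimax points in $U$, a contradiction.

\emph{Step 2: coordinates for KKT pairs.} We combine Kojima's coordinates at the inner level with Minty's parametrization at the outer level (compare \cite{PR}). To each $\eta\in{\cal B}$ and each KKT pair $(z,\omega)$ of $\tilde p_\eta$ with $z\in U$, assign
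$$
\zeta=(x+ra,\ y,\ \mu,\ \lambda+\tilde g(z)+\eta_g)\in\R^\ell,\qquad a=\J\tilde H(x)^Tu+\J\tilde G(x)^Tv .
$$
We claim that $\zeta$ determines $(\eta,z)$ if $r>0$ is small, with $r$ independent of $\tilde p$. Let $(\eta',z',\omega')$ give the same $\zeta$. The multipliers are uniformly bounded, so there is a uniform constant $\kappa$ such that
$$
0\ge u^T\tilde H(x')+v^T\tilde G(x')\ge a^T(x'-x)-\kappa\|x'-x\|^2 .
$$
Adding the symmetric inequality and using $x'-x=r(a-a')$, we get $\|x'-x\|^2\le2r\kappa\|x'-x\|^2$. Fix $r$ with $2r\kappa<1$. Then $z=z'$, $a=a'$ and $\mu=\mu'$. By complementarity, the last block of $\zeta$ determines both $\lambda$ and $\tilde g(z)+\eta_g$, and hence $\eta_g$. The equations in (\ref{KKT}) then determine $\eta_h$, $\eta_y$ and $\eta_x$. This proves the claim.

Let $\Sigma_{\tilde p}(\eta)$ be the set of vectors $\zeta$ obtained from $z(\tilde p_\eta)$ and all its multipliers. It is nonempty and convex, because $\zeta$ is affine in $\omega$. The graph of $\Sigma_{\tilde p}$ is compact by Step 1 and (F1). Its values are pairwise disjoint by the claim.

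\emph{Step 3: conclusion.} Let $Z$ be the set of all $\zeta$ arising from KKT pairs of $p_\eta$ with $\eta\in\partial{\cal B}$ and $z\in U$. It is compact, and by Step 2 it is disjoint from $\Sigma_p(0)$. Choose a compact convex neighborhood $W$ of $\Sigma_p(0)$ that misses $Z$. Multipliers are bounded and limits of KKT pairs are KKT pairs. So, for all $\tilde p$ close enough to $p$,
$$
W\cap\Sigma_{\tilde p}(\partial{\cal B})=\emptyset,\qquad \Sigma_{\tilde p}(0)\subset{\rm int}\,W,
$$
and every KKT pair of $\tilde p$ of the form $(z^*,\omega)$ has its vector $\zeta$ in $W$. By Lemma \ref{lem:top}, such a $\zeta$ lies in $\Sigma_{\tilde p}(\eta)$ for some $\eta\in{\cal B}$. Step 2 then gives $\eta=0$ and $z^*=z(\tilde p)$.
\end{proof}

It remains to derive {\sc Property S} from robustness. Robustness passes to every sufficiently small perturbation for which $z^*$ is stationary. Given $\omega\in\Omega$, each of the following changes keeps $z^*$ stationary and leaves the Lagrangian unchanged as a function of $z$. In (O3) and in the next proof we identify $\pi$ with $(\mu,\lambda_\alpha)$, so that $\cL=f+\pi^Tc$.
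\begin{itemize}
\item[(O1)] Make an inequality with zero multiplier inactive by subtracting a small positive constant from it.
\item[(O2)] For small $t>0$, replace $f$ by $f+t\sum_{j\in\alpha}g_j$, and replace $\lambda_j$ by $\lambda_j+t$ for $j\in\alpha$.
\item[(O3)] For a ${\cal C}^2$-small map $\psi$ with $\psi(z^*)=0$, replace $c$ by $c+\psi$ and $f$ by $f-\pi^T\psi$.
\end{itemize}

\begin{lemma}\label{lem:licq}
Let $z^*$ be robust and let $\J H$ have full row rank. Then the inner LICQ holds or {\rm(II)} holds.
\end{lemma}
\begin{proof}
Suppose that both fail, and take $z^*=0$. By (F3), (O1) and (O2), we may assume that there is $\omega\in\Omega$ with $\beta_+(v)=\beta$ and $\alpha_+(\lambda)=\alpha$, that the outer LICQ holds, and that $T_x(v)$ contains some $d_x\ne0$.

Let $q$ be the number of components of $c$, so that ${\rm rank}\,\J_yc<q$. By (O3) with a small linear $\psi$, we may assume that ${\rm rank}\,\J_yc=\min\{q-1,m\}$. Choose $\nu\ne0$ with $\nu^T\J_yc=0$. After a further small change of $\J_xc$ and a rescaling of $\nu$, we have
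$$
\nu^T\J_yc=0,\qquad \nu^T\J_xc\,d_x=1 .
$$
Put
$$
S=\{0\}^{m_1}\times\R_+^{|\alpha|},\quad {\cal E}=\ker\J_yc,\quad Q_0=\nabla^2_{yy}\cL(0,\pi),\quad Q_1=\nabla^2_{yy}(\nu^Tc).
$$
Near $0$, the relation $y\in Y(x)$ means $c(z)\in S$. Also $\pi^Ts\ge\kappa\|s\|$ on $S$ for some $\kappa>0$.

\emph{Step 1.} We show that
\begin{equation}\label{star}
w\in{\cal E}\setminus\{0\},\quad s\in S,\quad \nu^Ts=Q_1[w]\quad\Longrightarrow\quad Q_0[w]<\pi^Ts .
\end{equation}
By scaling, let $\|w\|=1$. Since ${\cal E}\ne\{0\}$, the matrix $\J_yc$ has rank $q-1$ and range $\nu^\perp$. So there is $w'\perp{\cal E}$ with $\J_yc\,w'=s-(\nabla^2_{yy}c_i[w])_{i=1}^q$. Put
$$
y(t)=tw+\tfrac12t^2w',\qquad b(t)=\tfrac12t^2s-c(0,y(t)).
$$
Then $w^Ty(t)=t$, and $b$ is ${\cal C}^2$ with $b(0)=b'(0)=b''(0)=0$. Let $\chi$ be a smooth function on $\R$ with compact support, equal to $1$ near $0$. The ${\cal C}^2$ norm of $\psi(z)=\chi(w^Ty/r)\,b(w^Ty)$ tends to $0$ as $r\downarrow0$.

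Apply (O3) with this $\psi$, and add $\varepsilon\|y\|^2$ to the objective. For small $r,\varepsilon>0$ the origin is still a local minimax point, by robustness. For small $t$, the new constraint value at $(0,y(t))$ is $\frac12t^2s\in S$, and the new objective value is
$$
f(0)+\tfrac12t^2\,(Q_0[w]-\pi^Ts+2\varepsilon)+o(t^2).
$$
Now (M1) gives (\ref{star}).

\emph{Step 2.} For $\sigma=\pm1$, apply Lemma \ref{lem:second}(i) to $\sigma d_x$. By (\ref{blow}), $c(z_k)=O(\rho_k^2)$. Along a subsequence, $2c(z_k)/\rho_k^2\to s\in S$ with $\pi^Ts\le Q_\omega[e]$. Furthermore,
$$
\nu^Tc(z_k)=\sigma t_k+o(t_k)+\tfrac12\rho_k^2\,\big(\nabla^2(\nu^Tc)[e]+o(1)\big).
$$
Hence $t_k=O(\rho_k^2)$, so $e=(0,w_\sigma)$ with a unit vector $w_\sigma\in{\cal E}$. Along a further subsequence, $2t_k/\rho_k^2\to\bar t\ge0$. We obtain
$$
Q_0[w_\sigma]\ge\pi^Ts\ge0,\qquad \nu^Ts=\sigma\bar t+Q_1[w_\sigma].
$$
If $\sigma Q_1[w_\sigma]\ge0$, then $Q_1[w_\sigma]=\nu^T(\theta s)$ for some $\theta\in[0,1]$. In that case (\ref{star}) gives $Q_0[w_\sigma]<\theta\pi^Ts\le\pi^Ts$, which is false. Therefore
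$$
Q_1[w_1]<0<Q_1[w_{-1}].
$$
In particular $w_1$ and $w_{-1}$ are linearly independent.

We finish with a familiar device for pairs of quadratic forms (compare \cite{Dines}). Changing the sign of $w_{-1}$ if necessary, assume that $w_1^TQ_0w_{-1}\ge0$. Then $Q_0[w]\ge0$ on the segment from $w_1$ to $w_{-1}$. This segment contains some $w\ne0$ with $Q_1[w]=0$, which contradicts (\ref{star}) with $s=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $z^*$ be a feasible point of Problem (\ref{P}) at which the outer and inner MFCQs hold. The following statements are equivalent.
\begin{itemize}
\item[{\rm(a)}] {\sc Property S} holds at $z^*$.
\item[{\rm(b)}] $z^*$ is a strongly stable stationary point, and for all $\tilde p$ near $p$ the stationary point near $z^*$ is a local minimax point.
\item[{\rm(c)}] $z^*$ is a strongly stable local minimax point.
\item[{\rm(d)}] $z^*$ is a robust stationary point.
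\end{itemize}
\end{theorem}
\begin{proof}
Proposition \ref{prop:suff} gives (a)$\Rightarrow$(b). Lemma \ref{lem:first} and (F1) give (b)$\Rightarrow$(c). Proposition \ref{prop:robust} gives (c)$\Rightarrow$(d).

Assume (d). By Lemma \ref{lem:licq}, the inner LICQ or (II) holds. In the first case $\Lambda$ is a singleton, and in the second Lemma \ref{lem:cone} applies. So every $\pi\in\Lambda$ extends to an element of $\Omega$.

Let $\pi$ be a vertex of $\Lambda$. Apply (O1) to the inner inequalities with zero multiplier, and add $\varepsilon\|y-y^*\|^2$ to $f$ for a small $\varepsilon>0$. By robustness, $y^*$ is a local maximizer of the new inner problem. That problem satisfies strict complementarity and, by (F3), the LICQ. The classical second-order necessary condition shows that $\nabla^2_{yy}\cL(z^*,\pi)+2\varepsilon I$ is negative semidefinite on $T_y(\lambda)$. So the inner SSOSC holds at the vertices. Any $\pi\in\Lambda$ is a convex combination, with positive weights, of vertices $\pi^i$. Since $T_y(\lambda)\subset T_y(\lambda^i)$ and $\cL$ is affine in $\pi$, the inner SSOSC holds on all of $\Lambda$.

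If (II) holds, we are done. Otherwise the inner LICQ holds, and $\Omega$ is the product of $\{\pi\}$ with the polytope of outer multipliers. Let $\omega$ be a vertex of $\Omega$. Apply (O1) to the outer inequalities with zero multiplier, apply (O2), and subtract $\varepsilon\|x-x^*\|^2$ from $f$. For the new problem, $z^*$ is a local minimax point, the outer LICQ and the inner SSOSC hold, and all multipliers indexed by $\alpha$ are positive. Lemma \ref{lem:second}(ii) gives
$$
\Psi_\omega(d_x)\ge2\varepsilon\|d_x\|^2\qquad\mbox{for all }d_x\in T_x(v).
$$
As $\Psi_\omega$ is affine in $(u,v)$, the same convex combination argument yields (I).
\end{proof}

\begin{example}\rm
Consider $\min_{x\ge0}\max\{2x+y:\ y\le x,\ y\le-x\}$ at the origin. Both MFCQs hold. The multipliers satisfy $\lambda_1+\lambda_2=1$ and $v=2+\lambda_1-\lambda_2\ge1$, so $T_y(\lambda)=\{0\}$ and (II) holds. The origin is a strongly stable local minimax point, although the inner LICQ fails and no KKT pair is isolated.
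\end{example}

\begin{example}\rm
Consider $\min_{x\in\R}\max\{x^2+y-y^2:\ y\le0,\ y+y^2\le0\}$ at the origin. The objective is strongly convex-concave, the inner problem is strongly stable, and the value function is $x^2$. Yet both (I) and (II) fail. To see the instability, replace $y$ by $y-\varepsilon x$ in the first constraint and by $y+\varepsilon x$ in the second. Near $0$ the value function becomes $(1-\varepsilon^2)x^2-\varepsilon|x|$, and there are two local minimax points. So stability of the inner problem and of the unperturbed value function is not enough.
\end{example}

\section{Strong Regularity without Inner Jacobian Uniqueness}
In this section $(z^*,\omega^*)$ is any KKT pair, and no constraint qualification is assumed. We drop the multiplier from the symbols $Q,\Psi,\alpha_+,\beta_+,T_x,T_y$, and put
$$
\alpha_0=\alpha\setminus\alpha_+,\qquad\beta_0=\beta\setminus\beta_+,\qquad T_0=T(\beta_+,\alpha_+).
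$$
System (\ref{KKT}) is the generalized equation $0\in{\cal H}(z,\omega)+N_{\cal K}(z,\omega)$, where
$$
{\cal H}=(\nabla_zL,\,H,\,-G,\,h,\,-g),\qquad{\cal K}=\R^{n+m}\times\R^{n_1}\times\R^{n_2}_+\times\R^{m_1}\times\R^{m_2}_+
$$
and $N_{\cal K}$ is the normal cone. The pair $(z^*,\omega^*)$ is \emph{strongly regular} \cite{Robinson} if, after ${\cal H}$ is linearized at this pair and $0$ is replaced by a small vector $\eta$, there is a locally unique solution, and it is Lipschitz in $\eta$. In that case every $\tilde p$ near $p$ has exactly one KKT pair near $(z^*,\omega^*)$.

The Kojima mapping is
$$
F(z,u,w,\mu,\xi)=\big(\nabla_zL(z,u,w^+,\mu,\xi^+),\ H(x),\ G(x)-w^-,\ h(z),\ -g(z)+\xi^-\big),
$$
where $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$ componentwise. Its zero corresponding to $(z^*,\omega^*)$ is $\zeta^*=(z^*,u^*,v^*+G(x^*),\mu^*,\lambda^*+g(z^*))$. We say that the \emph{joint LICQ} holds if the gradients of $H,G_\beta,h,g_\alpha$ with respect to $z$ are linearly independent. It implies the outer LICQ, and it follows from the outer and inner LICQs together.

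The equivalence of (b), (c) and (d) below is well known for nonlinear programs \cite{JKT,KK}. The new part is the criterion (a). It involves two symmetric matrices, however many constraints are weakly active.

\begin{theorem}\label{th:sr}
For any KKT pair $(z^*,\omega^*)$ of Problem (\ref{P}), the following statements are equivalent.
\begin{itemize}
\item[{\rm(a)}] The joint LICQ holds, and
\begin{equation}\label{inertia}
i_+\big(Q\,|\,T(\beta_+,\alpha)\big)+i_-\big(Q\,|\,T(\beta,\alpha_+)\big)=\dim T_0 .
\end{equation}
\item[{\rm(b)}] Every matrix in the Clarke Jacobian $\partial F(\zeta^*)$ is nonsingular.
\item[{\rm(c)}] $F$ is a Lipschitz homeomorphism near $\zeta^*$.
\item[{\rm(d)}] $(z^*,\omega^*)$ is strongly regular.
\end{itemize}
\end{theorem}
\begin{proof}
The implications (b)$\Rightarrow$(c)$\Leftrightarrow$(d) hold at every KKT pair by \cite[Theorem 4.1]{DZ23}.

(a)$\Rightarrow$(b). By (\ref{inertia}), $T_0=V_+\oplus V_-$, where $Q$ is positive definite on $V_+\subset T(\beta_+,\alpha)$ and negative definite on $V_-\subset T(\beta,\alpha_+)$. An element of $\partial F(\zeta^*)$ is obtained by using diagonal matrices $D$ and $D'$, with entries in $[0,1]$, as the derivatives of $w^+$ and $\xi^+$. Their entries are $1$ on $\beta_+$ and $\alpha_+$, and $0$ outside $\beta$ and $\alpha$.

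Let $(d,\dot u,\dot w,\dot\mu,\dot\xi)$ be in the kernel of this element, and put $\dot v=D\dot w$ and $\dot\lambda=D'\dot\xi$. Regarding $H$ and $G$ as functions of $z$, we have
\begin{gather}
Qd+\J H^T\dot u+\J G^T\dot v+\J h^T\dot\mu-\J g^T\dot\lambda=0,\label{ker}\\
\J H\,d=0,\quad\J G\,d=(I-D)\dot w,\quad\J h\,d=0,\quad\J g\,d=(I-D')\dot\xi .\label{ker2}
\end{gather}
Hence $d\in T_0$, $\dot v^T\J G\,d\ge0$ and $\dot\lambda^T\J g\,d\ge0$. Write $d=d^1+d^2$ with $d^1\in V_+$ and $d^2\in V_-$. Then $\dot v^T\J G\,d^2=0$ and $\dot\lambda^T\J g\,d^1=0$. The inner product of (\ref{ker}) with $d^1-d^2$ is therefore
$$
Q[d^1]-Q[d^2]+\dot v^T\J G\,d+\dot\lambda^T\J g\,d=0 .
$$
This forces $d=0$. The joint LICQ and (\ref{ker}) give $(\dot u,\dot v,\dot\mu,\dot\lambda)=0$. Then (\ref{ker2}) gives $\dot w=0$ and $\dot\xi=0$.

(d)$\Rightarrow$(a). We use Robinson's criterion \cite[Theorem 3.1]{Robinson}. Delete from $\J{\cal H}(z^*,\omega^*)$ the rows and columns of the inactive inequalities. Strong regularity means that the principal block belonging to $(z,u,v_{\beta_+},\mu,\lambda_{\alpha_+})$ is nonsingular and that its Schur complement $M$ has positive principal minors.

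Up to the signs of multiplier rows and columns, this block is $\left[\begin{smallmatrix}Q&E^T\\E&0\end{smallmatrix}\right]$, where $E=\J_z(H,G_{\beta_+},h,g_{\alpha_+})$. So $E$ has full row rank and $Q$ is nondegenerate on $T_0=\ker E$. Let the columns of $Z$ form a basis of $T_0$. The upper left block of the inverse is $R=Z(Z^TQZ)^{-1}Z^T$, with $R=0$ if $T_0=\{0\}$. With $A=\J_zG_{\beta_0}$ and $B=\J g_{\alpha_0}$, we find
$$
M=\begin{bmatrix}ARA^T&-ARB^T\\BRA^T&-BRB^T\end{bmatrix}.
$$
If $A^Ta-B^Tb$ lies in the range of $E^T$, then $R$ annihilates it. Thus $M(a,b)=0$ and $(a,b)=0$. This proves the joint LICQ.

The diagonal blocks of $M$ are symmetric with positive principal minors, so they are positive definite. For $d\in T_0$ we have $RQd=d$, and hence $(RA^Ta)^TQd=a^TAd$. It follows that $Q$ is positive definite on the range of $RA^T$, and that the $Q$-orthogonal complement of this range in $T_0$ is $T(\beta,\alpha_+)$. Therefore $i_-(Q|T(\beta,\alpha_+))=i_-(Q|T_0)$. In the same way $Q$ is negative definite on the range of $RB^T$, and $i_+(Q|T(\beta_+,\alpha))=i_+(Q|T_0)$. Since $Q$ is nondegenerate on $T_0$, (\ref{inertia}) follows.
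\end{proof}

Dai and Zhang also ask for a sharp result for convex-concave problems with linear constraints. Theorem \ref{th:sr} covers such problems, coupled or not. Without coupling, its criterion reduces to four rank conditions.

\begin{corollary}
Suppose that $h$ and $g$ do not depend on $x$, and that $\nabla^2_{xx}L\succeq0$ and $\nabla^2_{yy}L\preceq0$ at $(z^*,\omega^*)$. Put $X_0=\ker\J H\cap\ker\J G_\beta$ and $Y_0=\ker\J_yh\cap\ker\J_yg_\alpha$. Then $(z^*,\omega^*)$ is strongly regular if and only if both LICQs hold and
$$
\begin{array}{l}
d_x\in T_x,\quad\nabla^2_{xx}L\,d_x=0,\quad\nabla^2_{yx}L\,d_x\perp Y_0\quad\Longrightarrow\quad d_x=0,\\[3pt]
d_y\in T_y,\quad\nabla^2_{yy}L\,d_y=0,\quad\nabla^2_{xy}L\,d_y\perp X_0\quad\Longrightarrow\quad d_y=0 .
\end{array}
$$
\end{corollary}
\begin{proof}
Here the joint LICQ amounts to the two LICQs, $T_0=T_x\times T_y$, and $T(\beta_+,\alpha)=T_x\times Y_0$. As $Q\preceq0$ on $\{0\}\times Y_0$, we have $i_+(Q|T_x\times Y_0)\le\dim T_x$. If some $d_x\ne0$ violates the first implication, then $Q\preceq0$ on $\R d_x\times Y_0$, and the inequality is strict. Otherwise, with $\Pi$ the projection onto $Y_0$, $Q$ is positive definite on $\{(d_x,\varepsilon\Pi\nabla^2_{yx}L\,d_x):d_x\in T_x\}$ for small $\varepsilon>0$, and equality holds. Symmetrically, $i_-(Q|X_0\times T_y)\le\dim T_y$, with equality exactly when the second implication holds. Now apply Theorem \ref{th:sr}.
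\end{proof}

Strong regularity alone does not distinguish local minimax points from other stationary points. The next condition does.

\begin{definition}
Problem (\ref{P}) has {\sc Property A$'$} at the KKT pair $(z^*,\omega^*)$ if both LICQs and the inner SSOSC hold, and $\Psi(d_x)>0$ for all $d_x\in T_x\setminus\{0\}$.
\end{definition}
{\sc Property A} of \cite{DZ23} is {\sc Property A$'$} with the extra requirement $\alpha_0=\emptyset$.

\begin{theorem}\label{th:A}
For any KKT pair $(z^*,\omega^*)$ of Problem (\ref{P}), the following statements are equivalent.
\begin{itemize}
\item[{\rm(a)}] {\sc Property A$'$} holds.
\item[{\rm(b)}] $(z^*,\omega^*)$ is strongly regular, and for all $\tilde p$ near $p$ the KKT pair near $(z^*,\omega^*)$ gives a local minimax point of $\tilde p$.
\item[{\rm(c)}] $(z^*,\omega^*)$ is strongly regular, $z^*$ is a local minimax point, and the inner SSOSC holds for $\pi^*$.
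\end{itemize}
In particular, at a local minimax point with inner Jacobian uniqueness, {\sc Property A} is equivalent to each statement of Theorem \ref{th:sr}.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b) and (c). The joint LICQ holds, and the inner LICQ gives $\dim T_0=\dim T_x+\dim T_y$. The form $Q$ is negative definite on $\{0\}\times T_y\subset T(\beta,\alpha_+)$. It is positive definite on the graph over $T_x$ of the maximizer in (\ref{Psi}), which lies in $T(\beta_+,\alpha)$. The left side of (\ref{inertia}) never exceeds $\dim T_0$, so (\ref{inertia}) holds and the pair is strongly regular. Moreover, $\Omega$ and $\Lambda$ are singletons and {\sc Property S} holds. Theorem \ref{th:main} gives the remaining assertions.

For the converses, note that the joint LICQ holds by Theorem \ref{th:sr}. It has the following consequence.
\begin{itemize}
\item[($*$)] If $d\mapsto d_x$ maps $T(I,J)$ onto $\ker\J H\cap\ker\J G_I$, then $\J_y(h,g_J)$ has full row rank.
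\end{itemize}
Indeed, if $\nu^T\J_y(h,g_J)=0$, then $\nu^T\J_x(h,g_J)$ vanishes on $\ker\J H\cap\ker\J G_I$. So $\nu^T\J(h,g_J)$ is a combination of the gradients of $H$ and $G_I$, and $\nu=0$.

(b)$\Rightarrow$(a). If $z^*$ is stationary for some $\tilde p$ close to $p$, then its multiplier is close to $\omega^*$, by the joint LICQ. Hence $z^*$ is robust. By Lemma \ref{lem:licq}, the inner LICQ holds or $T_x=\{0\}$. In the second case the inner LICQ follows from ($*$) with $(I,J)=(\beta_+,\alpha)$. So both LICQs hold, and Theorem \ref{th:main} gives {\sc Property S}. Under both LICQs this is {\sc Property A$'$}.

(c)$\Rightarrow$(a). Let $V=\{0\}\times T_y$, on which $Q$ is negative definite. Let $d$ lie in the $Q$-orthogonal complement of $V$ in $T(\beta,\alpha_+)$. By Lemma \ref{lem:second}(ii), there is $d'\in T(\beta,\alpha_+)$ with $d_x'=d_x$ and $Q[d']\ge0$. Since $d'-d\in V$, we get $Q[d]=Q[d']-Q[d'-d]\ge0$. Therefore
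$$
i_-(Q|T(\beta,\alpha_+))=\dim T_y .
$$
Lemma \ref{lem:second}(ii) also shows that ($*$) applies to $(\beta,\alpha_+)$. So $\J_y(h,g_{\alpha_+})$ has full row rank, and $\dim T_0=\dim T_x+\dim T_y$.

By (\ref{inertia}), $Q$ is positive definite on a subspace $V_+\subset T(\beta_+,\alpha)$ of dimension $\dim T_x$. A vector of $V_+$ with $d_x=0$ lies in $V$ and is therefore zero. Hence $d\mapsto d_x$ maps $V_+$ onto $T_x$. Now ($*$) gives the inner LICQ, and (\ref{Psi}) gives $\Psi>0$ on $T_x\setminus\{0\}$.
\end{proof}

\begin{example}\rm
Let $f=\frac a2x^2+xy-\frac12y^2$ with the single constraint $y\le0$. At the origin $\lambda^*=0$, so {\sc Property A} fails for every $a$. Here $\Psi(d_x)=ad_x^2$, so {\sc Property A$'$} holds exactly when $a>0$. The weakly active constraint must be kept in (\ref{Psi}). Omitting it would give $(a+1)d_x^2$, but for $-1<a<0$ the origin is not a local minimax point.

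The inner SSOSC cannot be deleted from Theorem \ref{th:A}(c). For $f=xy$ without constraints, the origin is a strongly regular local minimax point, while $xy+\varepsilon y^2$ has no local minimax point for any $\varepsilon>0$.
\end{example}

\section{Concluding Remarks}
The results above determine how far inner Jacobian uniqueness can be weakened if local minimax points are to be stable. Strict complementarity is not needed, whereas the inner SSOSC is. The inner LICQ is necessary for strong regularity with persistence of the local minimax property. For strong stability of $(x,y)$ alone, it can fail only in case (II), and the outer LICQ is not needed.

Two questions remain. Theorem \ref{th:main}, like Kojima's theorem, assumes the MFCQ, and we make no claim about strong stability when it fails at either level. Also, our necessity proofs perturb the inner constraints by terms that depend on $x$. For a smaller class of perturbations, such as those keeping $Y$ independent of $x$, {\sc Property S} remains sufficient, but we have not determined the exact criterion.

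\end{document}
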